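# A Logarithmic Direct-Sum Law for the Amortized Intrinsic Dimensionality of Unrelated Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task networks trained through random expansions often need far fewer parameters per task than networks trained on one task at a time. This gain is usually attributed to the relatedness of the tasks. We determine, up to constant factors, how large it can be for *unrelated* tasks, such as tasks that depend on disjoint sets of weights, when the expansion matrices are Gaussian.

For arbitrary loss landscapes and $b$-bit parameters, the largest possible gain is $\Theta(\log b)$. For ReLU networks of depth $L$ and size $W$, evaluated on $m$ examples per task, the gain is $O(\log(L\log(mW)))$ even with real-valued parameters. A network with one trainable layer followed by frozen layers attains this order when $L$ exceeds an absolute constant and $W\ge\max\{m,L^2\}$. Finally, a large gain $g$ forces every fixed encoding of the parameters to spend $e^{\Omega(g)}$ bits per single-task dimension.

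## 1 Introduction

A deep network can often be trained inside a small random subspace of its weight space. The smallest dimension that suffices is called the *intrinsic dimensionality* (ID) of the task (Li et al., 2018). Few parameters can be stored in few bits, so a small ID is a useful starting point for generalization bounds (Lotfi et al., 2022).

Zakerinia, Ghobadi and Lampert (2025) carried this approach over to multi-task learning. They count the parameters per task in a shared random parametrization and call the result the *amortized intrinsic dimensionality* (AID). On their benchmarks, ID/AID ranges from about 2 to about 40, and they obtain non-vacuous generalization bounds. They attribute the gain to relatedness, and argue informally that unrelated tasks should show no gain.

In this work, we ask how far the AID can be reduced without any relatedness. A counting argument does not settle this. It must allow a $b$-bit parameter to do the work of $b$ one-bit parameters, and it says nothing about real parameters. The true gain turns out to be unbounded, but exponentially smaller than counting allows.

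For Gaussian expansions and tasks that depend on mutually orthogonal directions of the weight space, we show the following.

- **Unrelated tasks can share parameters.** We construct ReLU networks, trainable in their first layer, for which the gain is logarithmic in both the precision and the depth.
- **No landscape allows a gain of larger order.** If $N$ parameters, stored in $\lambda$ bits by a fixed encoder, solve $n$ unrelated tasks, then the IDs of these tasks sum to $O(N\log(1+\lambda/N)+n)$. We assume neither convexity nor smoothness.
- **For ReLU networks, the architecture limits the gain at any precision.** The gain is $O(\log L+\log\log(mW))$, whichever weights are trainable.
- **The saving in dimension is paid for in bits.** For unrelated tasks, a large gain makes the complexity terms of the resulting compression bounds exponentially large in that gain.

## 2 Background

We consider a model with trainable weights $\theta\in\mathbb R^D$, a fixed initialization $\theta_0$, and $n$ tasks. Task $j$ has a Borel measurable accuracy function $\mathrm{acc}_j:\mathbb R^D\to[0,1]$ and a target accuracy $a_j$. Its *solution set* is
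$$K_j=\{\theta:\mathrm{acc}_j(\theta)\ge a_j\}.$$
To exclude trivial cases, we assume $K_j\ne\emptyset$ and $\theta_0\notin K_j$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Intrinsic dimensionality

Single-task training uses $\theta=\theta_0+Pu$, where $u\in\mathbb R^d$ is learned and $P\in\mathbb R^{D\times d}$ has independent standard Gaussian entries.

**Definition 1.** The *intrinsic dimensionality* $\mathrm{ID}_j$ is the smallest $d$ for which $\theta_0+P\mathbb R^d$ meets $K_j$ with probability at least $1/2$.

The multi-task parametrization of Zakerinia et al. (2025) has shared vectors $v_1,\dots,v_k\in\mathbb R^l$ and task-specific vectors $\alpha_1,\dots,\alpha_n\in\mathbb R^k$. The model for task $j$ is
$$\theta_j=\theta_0+\sum_{i=1}^k\alpha_{ji}P_iv_i. \tag{1}$$
We take $P_1,\dots,P_k\in\mathbb R^{D\times l}$ to be independent standard Gaussian matrices. The parameter vector $w=(v,\alpha)$ has $N=lk+nk$ entries. The AID is the smallest value of $N/n$ at which the required accuracy can be reached.

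## 3 Amortization for unrelated tasks

**Definition 2.** The tasks are *unrelated* if there are mutually orthogonal subspaces of $\mathbb R^D$, one per task, such that $\mathrm{acc}_j(\theta)$ depends only on the projection of $\theta$ onto the $j$-th subspace.

The basic example is a set of tasks that use disjoint weights. Definition 2 also describes a control experiment that can be run on *any* tasks. If one keeps the shared vectors in (1) but draws separate matrices for each task, the result is equivalent to placing the tasks on disjoint copies of the network. Section 5.3 treats a second notion, in which the tasks are rotated independently.

We say that $w$ *solves* task $j$ if $\theta_j\in K_j$, and we write
$$\mathrm{ID}(w)=\sum_{j:\ w\text{ solves task }j}\mathrm{ID}_j .$$
If $w$ solves all tasks, its *gain* is $\mathrm{ID}(w)/N$. This is the mean ID divided by the number of parameters per task.

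> **Question.** How large can the gain be for unrelated tasks?

Zakerinia et al. prescribe an average accuracy, whereas we prescribe one accuracy per task. Bounds on $\mathrm{ID}(w)$ cover their convention up to a slack in accuracy. Suppose that every task has ID at least $d$ at target $a$, and that $w$ reaches average accuracy $a+\eta$. Then $w$ solves at least $\eta n$ tasks, so $\mathrm{ID}(w)\ge\eta nd$.

## 4 Unrelated tasks can share parameters

A *ReLU network* of size $W$ and depth $L$ is a directed acyclic graph with at most $W$ nodes and edges in total and no path longer than $L$. Each non-input node computes an affine function of its predecessors, optionally followed by a ReLU. Each weight or bias is either a frozen constant or a coordinate of $\theta$, and $D\le W$. An example counts as correct if the score of its class strictly exceeds all other scores. A single output is compared with zero.

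**Theorem 1.** *Let $n,d,J$ be positive integers with $J\le\min\{n,d\}$. There are $n$ unrelated binary classification tasks, each with two examples and target accuracy $1$, and an integer $b=O(4^J\log(2nd))$, with the following properties.*

1. *Every task has $d<\mathrm{ID}_j\le2d$.*
2. *Let $k=1$ and $l=2d\lceil n/J\rceil+2$. With probability at least $0.99$, some $w$ with $b$-bit fixed-point entries solves all tasks. Here $N/n\le7d/J$, so the gain is at least $J/7$.*
3. *For every $L\ge C$, the model can be implemented as a ReLU network of depth $L$ and size $O(ndL\,2^{Cb/L})$, in which only the first layer is trainable.*

Each task accepts weights that lie very close to any one of $J$ increasingly fine lattices. This choice does not help a single task, which needs more than $d$ dimensions to approach any of the lattices. Multi-task training can split the tasks into $J$ groups. The leading digits of the shared vector solve the first group, later digits solve the second, and so on.

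For $J=n\le d$, we get $N/n=(2d+2)/n+1$. This is within a factor of two of the value $\mathrm{ID}/n+1$ that Zakerinia et al. derive for *identical* tasks.

## 5 Lower bounds for multi-task learning

In Theorem 1, each additional group multiplies the number of digits by a constant. We now show that this exponential cost cannot be avoided.

### 5.1 Arbitrary landscapes

A *parameter encoder* is a prefix-free binary code for a countable set of vectors $w\in\mathbb R^N$, chosen independently of the random matrices. We write $\lambda(w)$ for the code length. A fixed $b$-bit number format gives $\lambda(w)=bN$. The scheme of Zakerinia et al., which stores learned codebooks followed by arithmetically coded indices, is also a parameter encoder.

**Theorem 2.** *Fix $n$ unrelated tasks, dimensions $k,l$, a parameter encoder, and $\delta\in(0,1)$. With probability at least $1-\delta$ over the random matrices, every encoded $w$ satisfies*
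$$\mathrm{ID}(w)\le C\left(N\log\Big(1+\frac{\lambda(w)}N\Big)+n+\log\frac1\delta\right).$$

The constant does not depend on the ambient dimension, the architecture or the data.

### 5.2 ReLU networks with real parameters

For ReLU networks, no assumption on the precision is needed.

**Theorem 3.** *Fix $n$ unrelated tasks for a ReLU network of depth $L$ and size $W$, with each accuracy measured on at most $m$ examples. Fix $k,l$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the random matrices, every $w\in\mathbb R^N$ satisfies*
$$\mathrm{ID}(w)\le C\left(N\log\big(2+L\log(mW)\big)+\log\frac1\delta\right).$$

The theorem places no condition on margins or weight norms. Together, the three theorems answer our question.

**Corollary 4.** *Consider the supremum, over unrelated tasks and over $k,l$, of the gains that are achievable with probability at least $1/2$.*

- *For arbitrary landscapes and a fixed $b$-bit number format with $b\ge C$, it is $\Theta(\log b)$.*
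- *For real parameters and ReLU networks of depth $L\ge C$ and size $W\ge L^2$, with frozen weights allowed and at most $W$ examples per task, it is $\Theta(\log L+\log\log W)$.*

*Proof.* The upper bounds are Theorems 2 and 3 with $\delta=1/4$, since $n\le N$. For the lower bounds, use Theorem 1 with $n=d=J$, which needs $O(4^J\log(2J))$ bits. In the first case, take $J=\lfloor c\log b\rfloor$. In the second, take $J=\lfloor c\log(L\log W)\rfloor$. The number of bits is then at most $\sqrt{L\log W}$, and the size is $O(J^2L\,2^{C\sqrt{\log W}})\le W$. ∎

**Discussion.** The logarithm counts scales. We show that the solutions of a task with ID $d$ can be covered by one set for each $t=1,2,4,\dots$, where the set for $t$ has probability $e^{-\Omega(dt)}$ even after blurring at resolution $2^{-t}$. At that resolution, $N$ parameters offer only $e^{O(Nt)}$ choices. The factor $t$ cancels, so each scale can serve tasks of total ID $O(N)$. With $b$ bits, only $O(\log b)$ scales matter. For ReLU networks, we show that scales beyond $t=O((L\log(mW))^2)$ are never needed.

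### 5.3 Independently rotated tasks

In a second model of unrelatedness, all tasks may use all weights, but their orientations are independent. We replace each $K_j$ by $\theta_0+U_j(K_j-\theta_0)$, where $U_1,\dots,U_n$ are independent, uniformly random orthogonal matrices. This leaves $\mathrm{ID}_j$ unchanged.

**Proposition 5.** *Let $[P_1,\dots,P_k]$ be any fixed matrix with full column rank and condition number at most $10$. Theorems 2 and 3 hold for independently rotated tasks in place of unrelated ones, with probability over the rotations and with the encoder chosen independently of them. Parts 1 and 2 of Theorem 1 hold in this model for sufficiently large $D$, if the columns of $P_1$ are orthogonal and have length $\sqrt D$.*

### 5.4 Application to generalization bounds

With $m$ training examples per task, the complexity term in Theorem 2 of Zakerinia et al. is at least $\sqrt{\lambda(w)\log2/(2mn)}$. Their fast-rate bound is governed by the same ratio $\lambda(w)/(mn)$. They ask whether better quantization can improve these bounds. For unrelated tasks, the possible improvement is limited.

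**Corollary 6.** *In the setting of Theorem 2, let $\bar d$ be the mean ID and let $g=n\bar d/N$. With probability at least $1-e^{-n}$, every encoded $w$ that solves all tasks satisfies*
$$\frac{\lambda(w)}n\ge c\bar d-2,\qquad\text{and}\qquad\frac{\lambda(w)}n\ge\bar d\,e^{cg}\quad\text{if }g\ge C.$$

*Proof.* Apply Theorem 2 with $\delta=e^{-n}$. The first claim follows from $\log(1+x)\le x$. Since $n\le N$, the theorem also gives $\lambda(w)/N\ge e^{g/C-2}-1$. Multiplying by $N/n=\bar d/g$ gives the second claim. ∎

For unrelated tasks, a bound computed from a parameter encoder can therefore be non-vacuous only if $g=O(\log(2+m/\bar d))$.

## 6 Related work

The closest analysis of intrinsic dimensionality is due to Larsen et al. (2022). They bound the dimension needed for one task through the escape theorem of Gordon (1988), which is sharp for convex sets (Amelunxen et al., 2014). They do not treat several tasks. Our results also need a sufficient condition for hitting a *non-convex* set, which the escape theorem does not give. Klartag and Regev (2011) use spectral methods to study how random subspaces sample arbitrary sets, and our Lemma 7 is in a similar spirit.

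Two recent works study multi-task sharing in terms of information. Dittrich et al. (2026) show that joint coding can beat separate coding for orthogonal target functions that share a hidden feature. Khan (2026) shows that the information capacity of a shared representation must grow linearly with the number of tasks when the labels are independent. Neither bounds the number of trainable parameters. Theorem 1 and Corollary 6 show that parameters and bits behave differently.

Our construction is a finite version of the large intersection phenomenon in Diophantine approximation (Falconer, 1994), implemented with the folding maps of Telgarsky (2016). The use of many digits of one weight is familiar from Bartlett et al. (1998), whose layer-by-layer partition we also use. The lower bounds adapt the energy method of geometric measure theory (Mattila, 1995), the Harnack inequality of Wang (1997), the increment estimate of Schechtman (1989), the penalization argument of Ekeland (1974), and covering arguments from tame geometry (Yomdin and Comte, 2004).

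## 7 Conclusion

Under Gaussian expansions, unrelated tasks can reduce the number of parameters per task by a factor that is logarithmic in the precision, and by no more. For ReLU networks, $L\log(mW)$ takes the place of the precision. A gain beyond these bounds rules out unrelatedness in the sense of Definition 2.

Our analysis has limitations. We have not made the constants explicit, so the theorems give no numerical verdict on the benchmarks of Zakerinia et al. The construction uses frozen layers, and we do not claim that gradient descent finds its solutions. Networks with softmax attention or smooth activations are covered by Theorem 2 but not by Theorem 3.

## A Proofs

### A.1 Notation and tools

Let $\gamma$ be the standard Gaussian measure. Define $\mathsf T_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}Z)$ with $Z\sim\gamma$. This operator multiplies the Hermite component of degree $q$ by $\rho^q$. Besides standard Gaussian estimates, we use four published facts.

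- **(F1)** (Borell, 1985.) For $0<\rho<1$, half-spaces maximize $\langle\mathbf 1_A,\mathsf T_\rho\mathbf 1_A\rangle$ among sets $A$ of a given Gaussian measure.
- **(F2)** (From Dasgupta and Gupta, 2003, Lemma 2.2.) Let $\nu\in\mathbb R^s$ be a unit vector and $E$ a uniformly random subspace of dimension $h\ge s/2$, with projection $\Pi_E$. Then $\mathbb P(|\Pi_E\nu|\le x)\le(3x)^h$.
- **(F3)** (Milnor, 1964.) The common zero set in $\mathbb R^s$ of polynomials of degree at most $\Delta$ has at most $(2\Delta)^s$ connected components.
- **(F4)** (Warren, 1968.) Any $r$ polynomials of degree at most $\Delta$ on $\mathbb R^s$ take at most $(4e\Delta r)^s$ strict sign patterns.

**Hitting probabilities.** For $A\subset\mathbb R^D$ and a standard Gaussian $G\in\mathbb R^{D\times s}$, put
$$p_s(A)=\mathbb P(Gx\in A\text{ for some unit vector }x),\qquad\mathrm{id}(A)=\inf\{s:p_s(A)\ge1/2\}.$$
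The *cone* of task $j$ is $A_j=\{z:\theta_0+rz\in K_j\text{ for some }r\in\mathbb R\}$. It satisfies $\mathrm{id}(A_j)=\mathrm{ID}_j\le D$. All sets to which we apply $p_s$ are analytic, so the events involved are Lebesgue measurable.

**Normalizing the parameters.** By rescaling, we associate with each $w$ unit vectors $\hat v_i\in\mathbb R^l$ and $\hat\alpha_j\in\mathbb R^k$ such that $(\alpha_{ji}v_i)_{i\le k}$ is a multiple of the unit vector $x_j(w)=(\hat\alpha_{ji}\hat v_i)_{i\le k}\in\mathbb R^{kl}$.

Let $\mathcal X$ be the set of all tuples $x=(x_1,\dots,x_n)$ of this form, with the metric $\max_j|x_j-x_j'|$. We have $|x_j-x'_j|\le|\hat\alpha_j-\hat\alpha'_j|+\max_i|\hat v_i-\hat v'_i|$. Taking $\varepsilon/2$-nets of the spheres shows that $\mathcal X$ has an $\varepsilon$-net of size at most $(5/\varepsilon)^N$ for $\varepsilon\le1$.

For unrelated tasks, the projections of $[P_1,\dots,P_k]$ onto the task subspaces are independent. Completing each with fresh Gaussian entries gives independent standard Gaussian matrices $G_1,\dots,G_n\in\mathbb R^{D\times kl}$ such that
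$$w\text{ solves task }j\quad\Longrightarrow\quad G_jx_j(w)\in A_j. \tag{2}$$

**Definition 3.** A set $B\subset\mathbb R^D$ is *$u$-thin at scale $t$* if, for $Y\sim\gamma$,
$$\mathbb E\exp\big(-4^t\operatorname{dist}(Y,B)^2\big)\le2^{-ut}.$$

The next three lemmas are proved in Section A.6.

**Lemma 7.** *There is an absolute constant $C_1\ge1$ such that $p_d(A)\ge e^{-u}$ implies $\mathrm{id}(A)\le C_1(d+u)$.*

**Lemma 8.** *Let $d\ge32$ and $J\ge0$ be integers, let $T=2^J$, and suppose $\mathrm{id}(A)>2C_1d$. Then $A\subset B_0\cup\dots\cup B_J\cup B_*$, where $B_i$ is $(d/16)$-thin at scale $2^i$ and $\gamma(B_*)\le2^{-dT/8}$.*

**Lemma 9.** *Let $t\ge1$ be an integer. For each $j\le n$, let $B^{(j)}$ be $u_j$-thin at scale $t$. With probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*
$$\sum_{j:\ G_jx_j\in B^{(j)}}u_j\le C\Big(N+\frac{n+\log(1/\delta)}t\Big).$$

In the proofs of Theorems 2 and 3, we put $d_j=\lfloor\mathrm{ID}_j/(10C_1^2)\rfloor$. Tasks with $d_j<32$ contribute $O(n)$ to $\mathrm{ID}(w)$, so we discard them. It remains to bound the sum of $d_j$ over the other solved tasks.

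### A.2 Proof of Theorem 1

Let $H$ be the least power of two with $H\ge2000nd$, and let $\rho_i=H^{-4^i}$. For $z\in\mathbb R^{2d}$, define
$$\varphi(z)=\min\Big\{|z_1|-\tfrac1H,\ \ H-\|z\|_1,\ \ \sum_{i=1}^J\mathrm{ReLU}\Big(\rho_i^3-\sum_{s=1}^{2d}\operatorname{dist}(z_s,\rho_i\mathbb Z)\Big)\Big\}.$$
The model is $x\mapsto\varphi(\Theta x)$, where $\Theta\in\mathbb R^{2d\times n}$ is trainable and initialized at zero. Task $j$ has the examples $(e_j,+1)$ and $(0,-1)$.

The second example is always classified correctly. The first is correct exactly when column $j$ of $\Theta$ lies in $K=\{\varphi>0\}$. The tasks are therefore unrelated.

**Part 1.** The set $K$ contains $(1,0,\dots,0)$, so $\mathrm{ID}_j\le2d$.

Every point of $K$ lies, for some $i$, within distance $\rho_i^3$ of a point $y\in\rho_i\mathbb Z^{2d}$ with $\|y\|_\infty\le H$ and $|y|\ge1/(2H)$. There are at most $(3H/\rho_i)^{2d}$ such points. By (F2), applied to the orthogonal complement, a random $d$-dimensional subspace passes this close to a given $y$ with probability at most $(6H\rho_i^3)^d$. It therefore meets $K$ with probability at most
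$$\sum_{i\ge1}(54H^3\rho_i)^d\le108/H<1/2.$$

**Part 2.** Set every $\alpha_j=1$. Column $j$ of the model for task $j$ is then $M_jv$, where the matrices $M_j\in\mathbb R^{2d\times l}$ are the independent blocks of $P_1$.

Split the tasks into $J$ groups of size at most $\lceil n/J\rceil$. Let $\Gamma_i$ stack the blocks of group $i$. It has $r_i\le l-2$ rows and almost surely full row rank. By the inverse Wishart formula, its pseudoinverse satisfies $\mathbb E\|\Gamma_i^+\|_F^2=r_i/(l-r_i-1)\le r_i$.

By Markov's inequality and the bound on the Gaussian density, the following hold for all $i,j$, except with probability at most $9nd/H<0.005$:
$$\|\Gamma_i^+\|_F^2<H,\qquad\|P_1\|_F<H,\qquad|(M_je_1)_1|>2/H,\qquad\|M_je_1\|_1<H/2. \tag{3}$$

Start from $v=e_1$. In step $i=1,\dots,J$, let $y$ be a point of the lattice $\rho_i\mathbb Z^{r_i}$ nearest to $\Gamma_iv$, and add $\Gamma_i^+(y-\Gamma_iv)$ to $v$. This puts group $i$ exactly on its lattice. In step $J+1$, round the entries of $v$ to multiples of $\rho_{J+1}$.

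Step $i$ moves $v$ by at most $H\rho_i/2$. It therefore moves each $M_jv$ by at most $H^{5/2}\rho_i/2$ in the $\ell_1$ norm. The steps after step $i$ together move each $M_jv$ by at most
$$H^{5/2}\rho_{i+1}=H^{5/2}\rho_i^4<\rho_i^3,$$
so the third term of $\varphi$ stays positive for group $i$. All steps together move each $M_jv$ by at most $H^{5/2}\rho_1<1/H$. By (3), the first two terms stay positive as well. Hence all tasks are solved.

The entries of $w$ are multiples of $\rho_{J+1}$ in $(-2,2)$, so $b=4^{J+1}\log_2H+2$ bits suffice. Finally, $N/n=l/n+1\le4d/J+3\le7d/J$.

**Part 3.** For $|u|\le H$, we have $|u|=\operatorname{dist}(u,2H\mathbb Z)$. If $q$ is a positive integer, then
$$\operatorname{dist}\big(\operatorname{dist}(u,\sigma\mathbb Z),(\sigma/q)\mathbb Z\big)=\operatorname{dist}\big(u,(\sigma/q)\mathbb Z\big).$$
The outer map has $q$ linear pieces on $[0,\sigma/2]$, so it can be computed in depth two and size $O(q)$.

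The ratio $2H/\rho_i$ is a power of two and is at most $2^b$. Thus $\operatorname{dist}(u,\rho_i\mathbb Z)$ is computed on $[-H,H]$ by at most $L/4$ such maps, each with $q\le2^{\lceil Cb/L\rceil}$. We need $2dJ$ of these chains, and the rest of $\varphi$ has constant depth. If some $|z_s|>H$, the second term of $\varphi$ makes the output negative whatever the chains return. ∎

### A.3 Proof of Theorem 2

We begin with a union bound. Suppose that a measurable set $S_j(w)$ is assigned deterministically to each task $j$ and each encoded $w$. For fixed $w$, the vectors $G_jx_j(w)$ are independent with law $\gamma$. Give each pair $(w,I)$, where $I\subset\{1,\dots,n\}$, the failure probability $2^{-\lambda(w)-n}\delta/3$. By Kraft's inequality, with probability at least $1-\delta/3$, every encoded $w$ satisfies
$$\sum_{j:\ G_jx_j(w)\in S_j(w)}\log\frac1{\gamma(S_j(w))}\le(\lambda(w)+n)\log2+\log\frac3\delta. \tag{4}$$

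**Short codes.** Lemma 7 with $d=1$ gives $\mathrm{ID}_j\le C_1(1+\log(1/\gamma(A_j)))$. Using (2), and (4) with $S_j(w)=A_j$, we obtain
$$\mathrm{ID}(w)\le C\big(\lambda(w)+n+\log(1/\delta)\big).$$
This proves the claim when $\lambda(w)\le N$.

**Long codes.** For every $J\ge0$, Lemma 8 with $d=d_j$ covers $A_j$ by sets $B^J_{j,0},\dots,B^J_{j,J},B^J_{j,*}$. For each pair $i\le J$, apply Lemma 9 at scale $2^i$ with failure probability $4^{-J}\delta/8$. These probabilities sum to less than $\delta/3$. Summing the resulting bounds over $i$ gives, for all $J$ and all $x\in\mathcal X$,
$$\sum_{j:\ G_jx_j\in B^J_{j,0}\cup\dots\cup B^J_{j,J}}d_j\le C\big((J+1)N+n+\log(1/\delta)\big). \tag{5}$$

Let $J(w)$ be the least $J\ge0$ with $2^J\ge\lambda(w)/N$. Apply (4) a second time, with $S_j(w)=B^{J(w)}_{j,*}$, and divide by $2^{J(w)}$. This gives
$$\sum_{j:\ G_jx_j(w)\in B^{J(w)}_{j,*}}d_j\le C\big(N+n+\log(1/\delta)\big). \tag{6}$$

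By (2), every solved task is counted in (5) or (6), with $J=J(w)$. If $\lambda(w)>N$, then $J(w)+1\le C\log(1+\lambda(w)/N)$, which completes the proof. ∎

### A.4 Proof of Theorem 3

Real parameters admit no union bound like (4), so we must remove the remainder $B_*$ from the cover. We do this by showing that most points very close to the cone can be moved into it along a few random directions. In Steps 1–4, fix one task and write $K,A,d$ for $K_j,A_j,d_j$.

**Step 1: polynomial cells.** Let $\beta=\lceil(L+1)\log_2(4eLmW)\rceil$, so that $D\le2^\beta$.

We split the weight space layer by layer. On each current cell, the pre-activations of the next layer on the $m$ examples are at most $mW$ polynomials in $\theta$ of degree at most $L$. Split the cell according to the strict signs of those that are not identically zero. In a last round, do the same for the differences between the true-class score and the other scores.

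The resulting cells are open, their union is dense, and the accuracy is constant on each. Each cell is defined by at most $2^\beta$ strict inequalities of degree at most $2^\beta$. Applying (F4) in each of the $L+1$ rounds shows that an affine subspace of dimension $s\ge1$ meets at most $2^{\beta s}$ cells.

The set $K$ is open, so the union of the cells contained in $K$ is dense in $K$. Let $A^\circ$ be the cone defined by this union in place of $K$. Then $A^\circ$ and $A$ are open, and $A^\circ$ is dense in $A$.

**Step 2: halving the number of directions.** Let $F\subset\mathbb R^D$ be an affine subspace of dimension $s$, and let $Y$ be a standard Gaussian vector on $F$, with any center. Let $E$ be an independent, uniformly random subspace of the directions of $F$, of dimension $h\ge s/2$. We claim that, for $0<R\le\eta\le1$,
$$\mathbb P\big(\operatorname{dist}(Y,A^\circ\cap F)<\eta R,\ \ \operatorname{dist}(Y,A^\circ\cap(Y+E))\ge R\big)\le2^{C_2\beta s}\eta^{h-1}, \tag{7}$$
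where $C_2\ge1$ is an absolute constant.

*Reduction to regular constraints.* At most $2^{\beta(s+1)}$ cells of $K$ meet $\theta_0+\operatorname{span}F$. Substituting $\theta=\theta_0+rz$ into the inequalities of such a cell gives inequalities $q_i(z,r)>0$, $i\ge1$, on $F\times\mathbb R$. Their degree is at most $2^{\beta+1}$. Put $q_0=-r^2$, and identify $F$ isometrically with $\mathbb R^s$.

For thresholds $\tau_0<0$ and $\tau_i>0$, consider for each cell the set $\{q_i\ge\tau_i\text{ for all }i\ge0\}$. Let $A_\tau$ be the union of the projections of these sets onto $F$. It is closed, because $r$ ranges over a compact interval.

By Sard's theorem, for almost every $\tau$, the vector $\tau_I$ is a regular value of $q_I=(q_i)_{i\in I}$ for every cell and every index set $I$. Along a suitable sequence of such $\tau$, the sets $A_\tau$ increase to $A^\circ\cap F$. By Fatou's lemma, it suffices to prove (7) with such an $A_\tau$ in place of $A^\circ$.

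*Finding a normal vector almost orthogonal to $E$.* Suppose that the event holds for $(y,E)$. Let $z$ minimize
$$\psi(z')=\operatorname{dist}(z',A_\tau)+\eta|z'-y|\qquad\text{over }z'\in y+E.$$
Since $\psi(z)\le\psi(y)<\eta R$, we have $|z-y|<R$, and so $z\notin A_\tau$. Let $a\in A_\tau$ be a point nearest to $z$, and put $\nu=(z-a)/|z-a|$.

The function $|z'-a|+\eta|z'-y|$ dominates $\psi$ and equals it at $z$. It is therefore also minimized over $y+E$ at $z$. Its directional derivatives along $E$ give the first of the bounds
$$|\Pi_E\nu|\le\eta,\qquad|a-y|\le\eta R+R\le2\eta. \tag{8}$$

Lift $a$ to a feasible point $(a,r)$ of one cell, and let $I$ be the set of active constraints. Regularity implies $|I|\le s+1$. By the Lagrange multiplier rule, $(a,\nu)$ belongs to
$$V=\Big\{\Big(a',\sum_{i\in I}\mu_i\nabla_zq_i(a',r')\Big):\ q_I(a',r')=\tau_I,\ \mu\in\mathbb R^I\Big\}\subset\mathbb R^{2s}.$$
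There are $2^{O(\beta s)}$ choices of the cell and of $I$, and hence of $V$. Each $V$ is a polynomial image of a manifold of dimension $s+1$. Its intersection with any affine subspace is a continuous image of an algebraic set in at most $2s+2$ variables, defined in degree at most $2^{\beta+1}$. By (F3), this intersection has $2^{O(\beta s)}$ components.

*Covering $V$.* Take a cubical grid of mesh $\eta$ in $\mathbb R^{2s}$. After a generic shift, $V$ misses every grid plane of codimension greater than $s+1$.

For each closed grid cube that meets $V$, choose a face of minimal dimension that meets $V$. Then $V$ avoids the relative boundary of this face. So the relative interior of the face contains a whole component of the intersection of $V$ with the plane of the face.

The cubes that meet a given box of side $5$ involve at most $4^s(8/\eta)^{s+1}$ planes of codimension at most $s+1$. Each face belongs to at most $4^s$ cubes. Hence at most $2^{O(\beta s)}\eta^{-(s+1)}$ of these cubes meet $V$.

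*Bounding the probability.* First restrict $y$ to a unit cube of $\mathbb R^s$. By (8), the point $(a,\nu)$ then lies in a fixed box of side $5$. In each grid cube that can contain it, fix a point $(a_0,\nu_0)$ with $|\nu_0|=1$. If $(a,\nu)$ lies in that grid cube, then
$$\|y-a_0\|_\infty\le3\eta,\qquad|\Pi_E\nu_0|\le2\sqrt s\,\eta.$$
By (F2), these pairs $(y,E)$ have measure at most $(6\eta)^s(6\sqrt s\,\eta)^h$, where $y$ is measured by Lebesgue measure. Summing over the grid cubes and the sets $V$, and using $s\le2^\beta$, gives $2^{O(\beta s)}\eta^{h-1}$. The suprema of the Gaussian density over the cubes of a unit tiling sum to at most $2^s$. This proves (7).

**Step 3: reaching the cone along $d$ directions.** Let $T=2^J$ be the least power of two with $T\ge4C_2\beta^2$, and put $\varepsilon=2^{-8T}$.

Take a uniformly random flag $E_0\subset\dots\subset E_M=\mathbb R^D$ with $\dim E_i=\min\{2^id,D\}$, where $M=\lceil\log_2(D/d)\rceil\le\beta$. For an independent $Y\sim\gamma$, define
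$$\Delta_i=\operatorname{dist}(Y,A^\circ\cap(Y+E_i)),\qquad\eta_i=2^{-4C_2\beta-4T/2^i},\qquad R_0=\eta_1,\qquad R_i=\eta_iR_{i-1}.$$
Then $R_{i-1}\le\eta_1\le\eta_i$. Also $\log_2(1/R_M)\le4C_2\beta(M+1)+6T\le8T$, so $R_M\ge\varepsilon$.

Condition on $E_i$ and on $F=Y+E_i$. Apply (7) with $h=2^{i-1}d$, using $h-1\ge h/2$ and $s\le2h$. This gives
$$\mathbb P(\Delta_i<R_i,\ \Delta_{i-1}\ge R_{i-1})\le2^{-dT}.$$
If $\operatorname{dist}(Y,A)<\varepsilon$ and $Y+E_0$ misses $A$, then $\Delta_M<R_M$ and $\Delta_0=\infty$, so one of these $M$ events occurs. Consequently, the open set
$$A'=\{y:\mathbb P(y+E_0\text{ meets }A)>1/2\}$$
satisfies
$$\gamma\{y\notin A':\operatorname{dist}(y,A)<\varepsilon\}\le2\beta\,2^{-dT}\le2^{-dT/8}. \tag{9}$$

**Step 4: a cover without remainder.** The set $A$ is invariant under nonzero scaling. Appending $d$ Gaussian columns therefore shows that $p_{s+d}(A)\ge p_s(A')/2$. By Lemma 7,
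$$10C_1^2d\le\mathrm{id}(A)\le C_1(\mathrm{id}(A')+d+2).$$
Hence $\mathrm{id}(A')>2C_1d$, and Lemma 8 covers $A'$ by sets $B_0,\dots,B_J,B_*$.

Let $B_i^+$ be the open $\varepsilon$-neighborhood of $B_i$, and let $t=2^i$. From $\operatorname{dist}(y,B_i)^2\le2\operatorname{dist}(y,B_i^+)^2+2\varepsilon^2$, we get
$$\mathbb E\exp\big(-4^{2t}\operatorname{dist}(Y,B_i^+)^2\big)\le\exp(2\cdot4^t\varepsilon^2)\,2^{-dt/16}\le2\cdot2^{-dt/16}\le2^{-dt/32}.$$

Let $B^\sharp=A\setminus\bigcup_{i\le J}B_i^+$. A point at distance less than $\varepsilon$ from $B^\sharp$ lies in none of $B_0,\dots,B_J$. It therefore lies in $B_*$ or in the set in (9). Since $d\le D\le2^T$, it follows that
$$\mathbb E\exp\big(-4^{16T}\operatorname{dist}(Y,B^\sharp)^2\big)\le2\cdot2^{-dT/8}+\exp(-2^{16T})\le2^{-dT/16}.$$
Thus $A$ is covered by $(d/256)$-thin sets, one at each of the scales $2,4,\dots,2T$ and $16T$.

**Step 5: summing over scales.** These $J+2$ scales are the same for all tasks. Apply Lemma 9 at each scale $t$ with failure probability $\delta/t$, and add the bounds. By (2) and $n\le N$, every $w$ satisfies
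$$\mathrm{ID}(w)\le C\big((J+2)N+\log(1/\delta)\big).$$
Finally, $J+2=O(\log\beta)=O(\log(2+L\log(mW)))$. ∎

### A.5 Proof of Proposition 5

Write $P=[P_1,\dots,P_k]$. Replace $G_jx_j$ by $R_jU_j^\top Px_j/|Px_j|$, where the $R_j$ are independent $\chi_D$ variables conditioned on $R_j\le2\sqrt D$. Then (2) holds with the unrotated cones. The proofs use only two further properties of these vectors.

The first is their joint law for fixed $x$. They are independent, and each has density at most $4/3$ with respect to $\gamma$. This costs a factor $(4/3)^n$ in (4) and in Lemma 9, which the term $Cn$ absorbs.

The second is the increment bound (13) below. We may assume $D\ge3$, since $\mathrm{ID}_j\le D$. The map $x_j\mapsto y_j=Px_j/|Px_j|$ is $20$-Lipschitz on the unit sphere. Given $R_j$ and $U_j^\top(y_j+y_j')$, the vector $R_jU_j^\top(y_j-y_j')$ is uniform on a centered sphere of dimension at least $D-2$ and radius at most $2\sqrt D\,|y_j-y_j'|$. On a product of unit spheres of these dimensions, $1$-Lipschitz functions have deviations from their mean bounded by $2e^{-cDu^2}$ at level $u$ (Ledoux, 2001). So the proof of (13) applies with a different absolute constant.

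For Theorem 1, use the solution set $K\times\mathbb R^{D-2d}$ for every task. As $D\to\infty$, the first $2d$ rows of the matrices $U_j^\top P_1$ converge in law to independent standard Gaussian matrices. Full row rank together with (3) is an open condition, so it holds with probability at least $0.99$ for large $D$. The rest of the proof is unchanged. ∎

### A.6 Auxiliary lemmas

**Proof of Lemma 7.** Let $F(G)$ be the indicator of the event that defines $p_s=p_s(A)$. It is invariant under $G\mapsto GU$ for every orthogonal $s\times s$ matrix $U$. Let $\mathsf E$ denote averaging over the first column of $G$, and let $G'$ be $G$ with that column resampled. Together, $G$ and $G'$ have $s+1$ independent columns, so
$$p_{s+1}-p_s\ge\mathbb P(F(G)=0,\ F(G')=1)=\|(I-\mathsf E)F\|_2^2. \tag{10}$$

We first compare resampling with Gaussian noise. Let $f$ be a normalized Hermite component of $F$ of degree $q\ge1$. View it as a symmetric tensor in $(\mathbb R^D\otimes\mathbb R^s)^{\otimes q}$. It inherits the invariance of $F$.

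For a unit vector $\xi\in\mathbb R^s$, put $\Lambda_\xi=\sum_{a=1}^q(\xi\xi^\top)_a$, where the subscript gives the tensor factor on which the matrix acts. The operator $\Lambda_{e_1}$ counts the Hermite degree in the first column, and $\mathsf E$ projects onto its kernel. By Cauchy–Schwarz,
$$\|(I-\mathsf E)f\|^2\ge\langle f,\Lambda_{e_1}f\rangle^2/\|\Lambda_{e_1}f\|^2.$$
By invariance, we may compute $\langle f,\Lambda_{e_1}f\rangle$ and $\|\Lambda_{e_1}f\|^2$ by averaging over a uniformly random $\xi$ in place of $e_1$. We have
$$\mathbb E\Lambda_\xi=\frac qsI,\qquad\mathbb E\Lambda_\xi^2=\frac qsI+\frac1{s(s+2)}\sum_{a\ne a'}(I+S+S')_{aa'},$$
where $S=\sum_{i,j}e_ie_j^\top\otimes e_je_i^\top$ is the swap and $S'=\sum_{i,j}e_ie_j^\top\otimes e_ie_j^\top$.

The operators $\Omega_{ij}=\sum_a(e_ie_j^\top-e_je_i^\top)_a$ are antisymmetric, so
$$0\preceq-\sum_{i<j}\Omega_{ij}^2=q(s-1)I+\sum_{a\ne a'}(S-S')_{aa'}.$$
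With $S\preceq I$ and $x=q/s$, this yields $\mathbb E\Lambda_\xi^2\preceq(2x+3x^2)I$. Hence
$$\|(I-\mathsf E)f\|^2\ge\frac x{2+3x}\ge\frac{1-e^{-x}}5.$$
The operator $\mathsf E$ preserves Hermite degrees. Summing over $q$ in (10) gives
$$p_{s+1}-p_s\ge\tfrac15\langle F,(I-\mathsf T_\rho)F\rangle,\qquad\rho=e^{-1/s}. \tag{11}$$

Now let $s\ge d+\lceil u\rceil$ and suppose that $p_s<1/2$. Then $u_s=\log(1/p_s)\le u\le s$. Let $X,Z$ be independent standard normal variables, and choose $a>0$ with $\mathbb P(X>a)=p_s$. Put $\sigma=\sqrt{1-\rho^2}\ge c/\sqrt s$. By (F1), the inner product in (11) is at least
$$\mathbb P(X>a,\ \rho X+\sigma Z\le a)\ge\mathbb P(a<X\le a+\sigma)\,\mathbb P(Z\le-1).$$
The hazard rate of $X$ is at least $c\sqrt{u_s}$ on $[a,\infty)$. The right-hand side is therefore at least $cp_s\sqrt{u_s/s}$.

It follows that $u_{s+1}\le u_s-c\sqrt{u_s/s}$, and so $\sqrt{u_{s+1}}\le\sqrt{u_s}-c/\sqrt s$. These decrements add up to more than $\sqrt u$ before $s$ reaches $C_1(d+u)$, if $C_1$ is large enough. Thus $p_s$ reaches $1/2$ by then. ∎

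**Proof of Lemma 8.** If $\gamma(A)=0$, take $B_*=A$ and let the other sets be empty. Otherwise, put $t_i=2^i$. Let $\rho_i=1-4^{-t_i}$ for $0\le i\le J$, let $\rho_{J+1}=1$, and write $\mathsf S_i=\mathsf T_{\sqrt{\rho_i}}$.

*An energy bound.* Let $f\in L^2(\gamma)$ be any probability density that vanishes outside $A$. For a standard Gaussian $G\in\mathbb R^{D\times d}$, let $Z$ be the average of $f(Gx)$ over unit vectors $x$. Then $\mathbb EZ=1$, and Lemma 7 gives $\mathbb P(Z>0)\le p_d(A)<e^{-d}$. By Cauchy–Schwarz,
$$e^d\le\mathbb EZ^2=\mathbb E_\rho\langle f,\mathsf T_\rho f\rangle,$$
where $\rho$ is the inner product of two independent uniform unit vectors in $\mathbb R^d$.

If $|\rho|\le\rho_i$, the Hermite expansion gives $\langle f,\mathsf T_\rho f\rangle\le\|\mathsf S_if\|^2$. The variable $1-\rho^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$. The second factor is increasing, so $\mathbb P(1-\rho^2\le y)\le y^{(d-1)/2}$. For $i\ge1$, this implies
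$$\mathbb P(|\rho|>\rho_{i-1})\le(2^{1-t_i})^{(d-1)/2}\le2^{-dt_i/8}.$$
Split the expectation according to the first $i$ with $|\rho|\le\rho_i$, and divide by $e^d$. We obtain
$$\sum_{i=0}^{J+1}2^{-dt_i/8}\|\mathsf S_if\|^2\ge1. \tag{12}$$

*Duality.* As $f$ varies, the tuples $(2^{-dt_i/16}\mathsf S_if)_i$ form a convex subset of $L^2(\gamma)^{J+2}$. By (12), its distance from the origin is at least $1$. Some unit vector $(h_i)_i$ therefore has inner product at least $1$ with all of these tuples.

Put $g_i=2^{-dt_i/16}|h_i|$. The operators $\mathsf S_i$ are self-adjoint and preserve positivity, and $f$ was arbitrary. Hence
$$\|g_i\|^2\le2^{-dt_i/8},\qquad\sum_i\mathsf S_ig_i\ge1\quad\text{almost everywhere on }A.$$
Since $\sum_i1/(2t_i)<1$, the sets $B_i=\{\mathsf S_ig_i\ge1/(2t_i)\}$ cover $A$ up to a null set. Since $d\ge32$, we also have $4t_i^2\|g_i\|^2\le2^{-dt_i/16}$.

Let $B_*$ be the union of $B_{J+1}$ and the null set. Markov's inequality gives $\gamma(B_*)\le2^{-dT/8}$.

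*Thinness.* Let $i\le J$, $z\in B_i$ and $y\in\mathbb R^D$. A Gaussian change of measure and Cauchy–Schwarz give Wang's inequality,
$$\frac1{4t_i^2}\le(\mathsf S_ig_i(z))^2\le\mathsf S_i(g_i^2)(y)\,\exp(4^{t_i}|y-z|^2).$$
Optimizing over $z$ gives $\exp(-4^{t_i}\operatorname{dist}(y,B_i)^2)\le4t_i^2\,\mathsf S_i(g_i^2)(y)$. The Gaussian mean of the right-hand side is $4t_i^2\|g_i\|^2\le2^{-dt_i/16}$. ∎

**Proof of Lemma 9.** Fix a set $I$ of tasks whose sets $B^{(j)}$ are nonempty, and define
$$X_I(x)=\Big(\sum_{j\in I}\operatorname{dist}(G_jx_j,B^{(j)})^2\Big)^{1/2}.$$
For unit vectors, $x_j+x_j'$ is orthogonal to $x_j-x_j'$. Conditionally on all $G_j(x_j+x_j')$, we can thus write $G_j(x_j-x'_j)=|x_j-x'_j|Z_j$ with independent $Z_j\sim\gamma$. The difference $X_I(x)-X_I(x')$ is an odd function of $(Z_j)_j$ with Lipschitz constant at most $\max_j|x_j-x_j'|$. Gaussian concentration gives
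$$\mathbb P\big(|X_I(x)-X_I(x')|>u\max_j|x_j-x_j'|\big)\le2e^{-u^2/2}. \tag{13}$$

For each integer $q\ge t$, take a $2^{-q}$-net $\mathcal X_q\subset\mathcal X$ of size at most $2^{4qN}$. Put $\zeta=n+\log(1/\delta)$. Apply (13) with $u=C\sqrt{qN+\zeta}$ to every $I$, every $q$, and every pair in $\mathcal X_q\times\mathcal X_{q+1}$ at distance at most $2^{1-q}$. The total failure probability is at most $\delta/2$.

Sum the increments along the net points nearest to $x$, and use the continuity of $X_I$. This shows that every $x\in\mathcal X$ has a point $x'\in\mathcal X_t$ with
$$|X_I(x)-X_I(x')|\le C2^{-t}\sqrt{tN+\zeta}\qquad\text{for all }I. \tag{14}$$

By independence and thinness, $\mathbb E\exp(-4^tX_I(x')^2)\le2^{-t\sum_{j\in I}u_j}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$t\log2\sum_{j\in I}u_j\le4^tX_I(x')^2+C(tN+\zeta)\qquad\text{for all }I\text{ and all }x'\in\mathcal X_t. \tag{15}$$

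Given $x$, take $I=\{j:G_jx_j\in B^{(j)}\}$, so that $X_I(x)=0$. Substituting (14) into (15) and dividing by $t$ proves the lemma. ∎
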